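\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Minimizing a Convex Sum of Nonconvex Functions\\ from Unlabeled Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variance reduction methods for finite sums rely on knowing which summand produced each gradient. Arjevani (2017) and Arjevani, Daniely, Jegelka and Lin (2020) asked how many queries are needed when this index is hidden. We answer the question, up to logarithmic factors, for a convex average of $n$ functions whose curvature lies between $-\ell$ and $L$. If a query evaluates one random summand at any fixed number $B\ge2$ of points, then accuracy $\epsilon$ on a ball of radius $R$ takes
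\[
\widetilde\Theta\Big(n^2+\sqrt{nLR^2/\epsilon}+n^{3/2}\sqrt{\ell R^2/\epsilon}\Big)
\]
queries. Hiding the index therefore costs only an additive $n^2$ as long as $\ell\le L/n^2$. For general smooth summands it multiplies the leading term by $n^{3/4}$. The upper and the lower bound both improve on the known ones by polynomial factors.
\end{abstract}

\section{Introduction}

Let $f_1,\dots,f_n:\R^d\to\R$ be unknown functions, $n\ge2$, whose average $F=\frac1n\sum_i f_i$ is convex. We wish to minimize $F$ over the Euclidean ball $\cX=\{x:\|x\|\le R\}$. A \emph{query} consists of $B$ points $x^1,\dots,x^B\in\cX$. The oracle draws a fresh uniform index $i\in[n]$ and returns
\begin{equation}\label{eq:oracle}
\big(f_i(x^1),\nabla f_i(x^1),\dots,f_i(x^B),\nabla f_i(x^B)\big),
\end{equation}
but it does not return $i$. We assume that, for known $0\le\ell\le L$ and every $i$,
\begin{equation}\label{eq:class}
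\nabla f_i\text{ is $L$-Lipschitz}\qquad\text{and}\qquad f_i+\tfrac\ell2\|\cdot\|^2\text{ is convex}.
\end{equation}
Given $0<\epsilon\le LR^2$, an algorithm \emph{solves} the problem if, for every dimension and every such instance, it outputs $\hat x\in\cX$ with $F(\hat x)-\min_\cX F\le\epsilon$ with probability at least $2/3$. Its worst-case number of queries is its \emph{query complexity}. The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides powers of $\log(nLR^2/\epsilon)$.

For $\ell=0$ the summands are convex. For $\ell=L$ they are arbitrary smooth functions. This is the \emph{sum-of-nonconvex} problem, which arises for instance in eigenvector computation \cite{garber}. If the index were visible, $\widetilde O(n+\sqrt{nLR^2/\epsilon})$ queries would suffice in the first case \cite{katyusha} and $\widetilde O(n+n^{3/4}\sqrt{LR^2/\epsilon})$ in the second \cite{sdca,katyushax}. Without the index, summands that agree at the query points cannot be told apart. Counting them exactly can take about $n^2$ queries, and the summands may group differently at the next point.

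\subsection{Most Relevant Works}

Arjevani \cite{arjevani} proved that $\Omega(n^2)$ queries are necessary when the index is hidden. Arjevani, Daniely, Jegelka and Lin \cite{adjl} studied the oracle \eqref{eq:oracle} and showed that rounding empirical frequencies yields an exact gradient of $F$ from $\widetilde O(n^2)$ queries. The resulting bounds are as follows.
\begin{itemize}
\item The lower bound is $\widetilde\Omega(n^2+\sqrt{nLR^2/\epsilon})$ \cite{adjl}. Its second term is inherited from the model with visible indices \cite{ws}.
\item For $\ell=0$, the upper bound of \cite{adjl} is $\widetilde O(n^2+n\sqrt{LR^2/\epsilon})$.
\item For $\ell>0$, one can insert the same exact gradients into SVRG \cite{svrg,ay} and accelerate by Catalyst \cite{catalyst}. This adds the term $\widetilde O(n^{3/2}(L\ell)^{1/4}R/\sqrt\epsilon)$.
\end{itemize}
These bounds are polynomially far apart for every $\ell$. In particular, they do not say whether hiding the index is a one-time expense or a permanent slowdown.

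\subsection{Our Main Result}

We determine the query complexity for the whole range of $\ell$.

\begin{theorem}[Main Result]\label{thm:main}
Let
\[
Q:=n^2+\sqrt{\frac{nLR^2}{\epsilon}}+n^{3/2}\sqrt{\frac{\ell R^2}{\epsilon}}.
\]

Upper bound. For $B\ge2$, there is an algorithm that solves the problem with $O\big(Q\log^7(nLR^2/\epsilon)\big)$ queries. It uses two points per query and ignores function values.

Lower bound. For every $B\ge1$ there is a constant $c_B>0$ such that every randomized algorithm that solves the problem has query complexity at least $c_BQ/\log^{B+2}(nLR^2/\epsilon)$.
\end{theorem}

The theorem locates a threshold at $\ell=L/n^2$. Below it, the dependence on $\epsilon$ is the same as for convex summands with visible indices, and the lower bound of \cite{adjl} is attained. Above it, the negative curvature sets the rate and $L$ plays no role. At $\ell=L$ the new lower bound exceeds the old one by a factor of $n$ in the leading term. At that endpoint our upper bound agrees with the last item above, and for $\ell\ll L$ it is polynomially smaller.

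\begin{remark}[Many points per query]\label{rem:many}
The lower bound has to depend on $B$. If $B\ge n$, exact gradients at $T$ adaptively chosen points cost only $n^2+nT$ queries in total, up to logarithmic factors (Appendix~\ref{app:many}). Methods that use only full gradients and two-point differences, such as \cite{katyushax}, then run at their usual cost plus $\widetilde O(n^2)$.
\end{remark}

\subsection{Other Relevant Works}

Lower bounds for nonconvex summands with visible indices are given in \cite{zhougu}. Our algorithm uses several known devices: momentum towards a stored point \cite{katyusha}, refreshing that point at random times \cite{loopless} from among the queried points \cite{ztsc}, nested reference points \cite{snvrg}, an optimistic gradient step \cite{rs}, and an outer proximal point loop \cite{catalyst,slb}.

Our hard instance is a variant of the smoothed maximum of \cite{ny,gn}. As in \cite{ws}, it is insensitive to small components along undiscovered directions. As in \cite{acdfsw}, the noise sits on the next direction to be discovered. A single bit is hidden by the biased coin of \cite{arjevani}.

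\subsection{Technical Contributions}

The upper bound starts from the observation that rounding helps long before it becomes exact. With $\widetilde O(n/\gamma)$ queries, it gives the multiplicity of every response up to relative error $\gamma$. Plain frequencies would need $n/\gamma^2$ queries. The saving lets us keep a hierarchy of \emph{anchor} points, in which the gradient difference between two anchors is measured with an error inversely proportional to their typical distance. This is the accuracy needed to tolerate the negative curvature.

Rounded estimates are biased, and accelerated methods normally accumulate bias. However, we know a convex set that contains the error, and we add its support function to each step as a penalty. The error then enters the analysis only through the value of the penalty at the minimizer. We bound that value by Bregman divergences, and pay for them by taking momentum towards all anchors at once.

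For the lower bound, we force the algorithm to solve one counting problem of size $n^2$ after another. There are two obstacles. First, convexity makes it hard to stop an algorithm from simply trying a guess and observing whether it makes progress. We build a convex chain in which each stage has logarithmically many secret bits, and which is exactly affine in these bits until a query correlates with them. Second, a query could use the noise of earlier stages to recognize the sampled summand. We arrange that only one stage is noisy at any point, so that $B$ points reveal only $B$ labels.

Section~\ref{sec:ov} outlines the algorithm, and Sections~\ref{sec:batch} and~\ref{sec:link} develop its parts. The two halves of Theorem~\ref{thm:main} are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}. One calculus estimate is deferred to Appendix~\ref{app:smooth}.

\section{Main Results}

\subsection{Overview of Our Algorithm}\label{sec:ov}

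For a sufficiently large absolute constant $C$, put
\[
\lambda=\frac{\ell}{n}+\frac{L}{n^3},\qquad \Lambda=\big\lceil C\log(nLR^2/\epsilon)\big\rceil .
\]
Then $\lambda\le L$ and $Q=\Theta\big(n^2(1+\sqrt{\lambda R^2/\epsilon})\big)$.
\begin{itemize}
\item (Proximal steps) It is enough to minimize $O(1+\sqrt{\lambda R^2/\epsilon})$ functions of the form $\Phi(x)=F(x)+\frac\lambda2\|x-\bar x\|^2$ over $\cX$. We will spend $\widetilde O(n^2)$ queries on each.
\item (Batches) Repeating a two-point query gives an estimate of a difference of gradients of $\Phi$, together with a computable bound on its error in every direction.
\item (Links) A chain of such differences connects a rarely refreshed anchor, where the gradient is known exactly, to the current point.
\end{itemize}

Fix one such $\Phi$. It is $\lambda$-strongly convex and $2L$-smooth. Let $u$ be its minimizer over $\cX$, and define
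\[
D(x,y)=\Phi(x)-\Phi(y)-\ip{\nabla\Phi(y)}{x-y},\qquad \Delta(x)=\ip{\nabla\Phi(x)}{x-u}.
\]
Note that $\Delta(x)=\Phi(x)-\Phi(u)+D(u,x)$. By optimality of $u$, for all $x\in\cX$,
\begin{equation}\label{eq:Delta}
0\le\Phi(x)-\Phi(u)\le\Delta(x),\qquad 0\le D(u,x)\le\Delta(x),\qquad \lambda\|x-u\|^2\le\Delta(x).
\end{equation}
The functions $g_i(x)=f_i(x)+\frac\lambda2\|x-\bar x\|^2+\frac\ell2\|x\|^2$ are convex and $3L$-smooth, and the oracle provides their gradients. Their Bregman divergences $D_i$ satisfy
\begin{equation}\label{eq:Di}
\|\nabla g_i(x)-\nabla g_i(y)\|^2\le6L\,D_i(x,y),\qquad
\frac1n\sum_iD_i(x,y)=D(x,y)+\frac\ell2\|x-y\|^2 .
\end{equation}

\subsection{Recovering Multiplicities from a Batch}\label{sec:batch}

Suppose that we repeat one query and record a vector computed from each response. Each possible value $v$ comes from $n_v\ge1$ indices and has probability $\pi_v=n_v/n$. For $0<\gamma\le1$, a \emph{$\gamma$-batch} consists of $b=\lceil48n\Lambda/\gamma\rceil$ repetitions. If $v$ occurs $Z_v$ times, let $\hat\pi_v$ be the multiple of $1/n$ nearest to $Z_v/b$. This is the estimator of \cite{adjl}, applied to a smaller sample.

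\begin{lemma}\label{lem:batch}
With probability at least $1-2ne^{-\Lambda}$, every $v$ satisfies $|\hat\pi_v-\pi_v|\le\gamma\pi_v/4$, and $\hat\pi_v=\pi_v$ whenever $n_v<4/\gamma$.
\end{lemma}
\begin{proof}
Apply the Chernoff bound with relative deviation $\frac14\sqrt{\gamma/n_v}$. With the stated probability, $|nZ_v/b-n_v|\le\frac14\sqrt{\gamma n_v}$ for all $v$. If $\gamma n_v<4$, this is less than $1/2$ and rounding is exact. Otherwise, rounding at most doubles the distance to the integer $n_v$, and $\frac12\sqrt{\gamma n_v}\le\gamma n_v/4$.
\end{proof}

In particular, a $(1/n)$-batch gives $\nabla\Phi(x)$ exactly. We analyze an idealized run in which any batch that violates the conclusion of Lemma~\ref{lem:batch} has its estimates replaced by the true probabilities. In this run the conclusion holds surely. Section~\ref{sec:upper} accounts for the event that the real run differs from it.

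\subsection{Linking the Anchors}\label{sec:link}

Throughout this subsection, $\cC\subseteq\cX$ is a closed convex set of diameter at most $r$ that contains $u$.

\subsubsection{Linking two anchors}

\begin{algorithm}[htbp]
\caption{\textsc{Link}$(a,b,\gamma)$ Estimate $\nabla\Phi(b)-\nabla\Phi(a)$ and bound the error}\label{alg:link}
\begin{algorithmic}[1]
\STATE Take a $\gamma$-batch of the query $(a,b)$, recording $v=\nabla g_i(b)-\nabla g_i(a)$.
\STATE Set $m=\sum_v\hat\pi_v v-\ell(b-a)$.
\STATE Define the convex function $P(z)=\frac\gamma3\sum_v\hat\pi_v|\ip{v}{z-a}|$.
\STATE Return $(m,P)$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:link}
Let $a,b\in\cC$, let $(m,P)$ be the output of Algorithm~\ref{alg:link}, and let $e=\nabla\Phi(b)-\nabla\Phi(a)-m$. Then $\ip{e}{z-u}\le P(z)+P(u)$ for all $z$. Moreover, for every $\theta\in(0,1]$,
\[
2P(u)\le\gamma\Big[D(u,a)+D(u,b)+\frac2\theta D(a,b)+2\ell\Big(\theta r^2+\frac{\|a-b\|^2}{\theta}\Big)\Big].
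\]
\end{lemma}
\begin{proof}
We have $e=\sum_v(\pi_v-\hat\pi_v)v$ and $\frac34\pi_v\le\hat\pi_v\le\frac54\pi_v$. Hence $|\ip e{z-a}|\le P(z)$ for all $z$, which gives the first statement. Writing $v_i=\nabla g_i(b)-\nabla g_i(a)$, we also get
\[
2P(u)\le\frac\gamma n\sum_i|\ip{v_i}{u-a}|.
\]
Let $c=a+\theta(u-a)$. Expanding the definitions gives
\[
\theta\ip{v_i}{u-a}=D_i(c,a)-D_i(c,b)+D_i(a,b).
\]
All three divergences are nonnegative, so by \eqref{eq:Di},
\[
\frac\theta n\sum_i|\ip{v_i}{u-a}|\le D(c,a)+D(c,b)+D(a,b)+\frac\ell2\big(\|c-a\|^2+\|c-b\|^2+\|a-b\|^2\big).
\]
Since $D$ is convex in its first argument, $D(c,a)\le\theta D(u,a)$ and $D(c,b)\le\theta D(u,b)+D(a,b)$. The last term is at most $\frac{3\ell}2(\theta^2r^2+\|a-b\|^2)$. Divide by $\theta$.
\end{proof}

\subsubsection{Linking all anchors}

We keep anchors $w^0,\dots,w^J$, where $J=\lceil\log_2n\rceil<\Lambda$. Anchor $w^j$ is refreshed with probability $p_j=1/(2^jn)$ in each step. The remaining parameters are
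\[
A=3000\,n\Lambda,\qquad \alpha_0=4\Lambda A,\qquad \eta=\frac{\alpha_0}{6L},\qquad N=6n\alpha_0,
\]
and, for $1\le j\le J$,
\[
\gamma_j=2^{-j-3},\qquad \theta_j=\frac{2^j}{A}\le1,\qquad \alpha_j=\frac{2\gamma_j}{\theta_j}=\frac{A}{4^{j+1}} .
\]
In Algorithm~\ref{alg:inner}, the pair $(m_j,P_j)$ is always a link from $w^j$ to $w^{j-1}$.

\begin{algorithm}[ht]
\caption{\textsc{Descend}$(x_0,\cC)$ Reduce $\Delta$, starting from $x_0\in\cC$}\label{alg:inner}
\begin{algorithmic}[1]
\STATE Set $z=w^0=\dots=w^J=x_0$ and $(m_j,P_j)=(0,0)$ for $1\le j\le J$. Compute $\nabla\Phi(w^J)$ exactly.
\FOR{$N$ steps}
\STATE $\tilde z=\arg\min_{x\in\cC}\big\{\ip{\nabla\Phi(w^J)+\sum_jm_j}{x}+\sum_jP_j(x)+\frac1{2\eta}\|x-z\|^2\big\}$.
\STATE $y=\big(\tilde z+\sum_{j=0}^J\alpha_jw^j\big)\big/\big(1+\sum_{j=0}^J\alpha_j\big)$.
\STATE Query $(w^0,y)$ once and set $q=\nabla g_i(y)-\nabla g_i(w^0)-\ell(y-w^0)$.
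\STATE $z\leftarrow\tilde z-\eta q$.
\STATE Draw an independent height $H\in\{-1,0,\dots,J\}$ with $\Pr(H\ge j)=p_j$ for $0\le j\le J$.
\STATE Set $w^j\leftarrow y$ for $0\le j\le H$, and $(m_j,P_j)\leftarrow(0,0)$ for $1\le j\le H$.
\STATE If $0\le H<J$, set $(m_{H+1},P_{H+1})\leftarrow\textsc{Link}(w^{H+1},y,\gamma_{H+1})$.
\STATE If $H=J$, compute $\nabla\Phi(w^J)$ exactly.
\ENDFOR
\STATE Return one of the $N$ points $y$, chosen uniformly at random.
\end{algorithmic}
\end{algorithm}

We first check that the anchors stay close to the queried point.

\begin{lemma}\label{lem:close}
At every step of Algorithm~\ref{alg:inner}, before the refresh,
\[
\E\|y-w^0\|^2\le\frac{5r^2}{\alpha_0^2}\qquad\text{and}\qquad\E\|y-w^j\|^2\le2\theta_j^2r^2\quad(1\le j\le J).
\]
\end{lemma}
\begin{proof}
Define the age of level $j$ as the number of steps with $H\ge0$ since the last step with $H\ge j$, or since the start if there was none. At a given step it exceeds $2^j\Lambda$ with probability at most $(1-2^{-j})^{2^j\Lambda}\le e^{-\Lambda}$. So no age ever exceeds this bound, except with probability $NJe^{-\Lambda}\le\alpha_0^{-2}$.

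On the good event we prove $\|y-w^0\|\le2r/\alpha_0$ by induction on the step. Since $w^0$ last coincided with $w^j$, it has moved at most $2^j\Lambda$ times, each time by at most $2r/\alpha_0$. Thus $\|w^j-w^0\|\le\theta_jr/2$, and
\[
\|y-w^0\|\le\frac1{\alpha_0}\Big(r+\sum_{j\ge1}\frac{\alpha_j\theta_jr}2\Big)=\frac r{\alpha_0}\Big(1+\sum_{j\ge1}\gamma_j\Big)\le\frac{2r}{\alpha_0}.
\]
It follows that $\|y-w^j\|\le\theta_jr$ as well. On the bad event all distances are at most $r$, because all points lie in $\cC$.
\end{proof}

\begin{lemma}\label{lem:descend}
Algorithm~\ref{alg:inner} makes $O(n^2\Lambda^4)$ queries in expectation, and its output $\hat x$ satisfies
\[
\E\Delta(\hat x)\le\frac12\Delta(x_0)+\frac{\lambda r^2}{1500}.
\]
\end{lemma}
\begin{proof}
The expected number of queries in a step is $O(1+\sum_jp_{j-1}n\Lambda/\gamma_j+p_Jn^2\Lambda)=O(\Lambda^2)$, and $N=O(n^2\Lambda^2)$.

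\emph{One step.} Condition on the past, and write $z^+=\tilde z-\eta q$. The links telescope, so $\nabla\Phi(w^0)$ equals $\nabla\Phi(w^J)+\sum_jm_j$ plus the errors of the links. The optimality of $\tilde z$ and the first part of Lemma~\ref{lem:link} give
\[
\ip{\nabla\Phi(w^0)}{\tilde z-u}\le\sum_j2P_j(u)+\frac{\|z-u\|^2-\|\tilde z-u\|^2}{2\eta}.
\]
We also have the identity
\[
\ip q{\tilde z-u}=\frac{\|\tilde z-u\|^2-\|z^+-u\|^2}{2\eta}+\frac\eta2\|q\|^2.
\]
Here $\E q=\nabla\Phi(y)-\nabla\Phi(w^0)$. By \eqref{eq:Di} and $\ell\le L$,
\[
\E\|q\|^2\le12L\big(D(w^0,y)+\ell\|y-w^0\|^2\big).
\]
Finally, $\tilde z-y=\sum_{j\ge0}\alpha_j(y-w^j)$, so
\[
\ip{\nabla\Phi(y)}{\tilde z-u}=\Delta(y)+\sum_{j\ge0}\alpha_j\big(\Phi(y)-\Phi(w^j)+D(w^j,y)\big).
\]
When we combine these facts, the two terms $\alpha_0D(w^0,y)$ cancel:
\begin{multline}\label{eq:step}
\Delta(y)+\sum_{j\ge0}\alpha_j\big(\Phi(y)-\Phi(w^j)\big)+\sum_{j\ge1}\alpha_jD(w^j,y)\\
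\le\sum_{j\ge1}2P_j(u)+\alpha_0\ell\|y-w^0\|^2+\frac{\|z-u\|^2-\E\|z^+-u\|^2}{2\eta}.
\end{multline}

\emph{Summing over the steps.} Write $[X]$ for the sum over the $N$ steps of the expectation of a quantity $X$, and put $\Delta_0=\Delta(x_0)$. Suppose that $X\ge0$ has initial value $X_0$. Suppose also that in each step, with probability $p$ given the past, $X$ is replaced by a value at most $Y$, where $Y$ is determined before this choice, and that otherwise $X$ is unchanged. Summing $\E X^+\le(1-p)\E X+p\,\E Y$ gives $[X]\le X_0/p+[Y]$.

Apply this to $\Phi(w^j)-\Phi(u)$ and to $D(u,w^j)$. By \eqref{eq:Delta},
\[
[\Phi(y)-\Phi(w^j)]\ge-\frac{\Delta_0}{p_j},\qquad [D(u,w^j)]\le\frac{\Delta_0}{p_j}+[\Delta(y)].
\]
Next apply it to $2P_j(u)$. This quantity starts at $0$. It is replaced exactly when $H\ge j-1$, either by $0$ or by its value for a link from $w^j$ to $y$. Lemmas~\ref{lem:link} and~\ref{lem:close}, with $\theta=\theta_j$, therefore give
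\[
[2P_j(u)]\le\gamma_j\Big(\frac{\Delta_0}{p_j}+2[\Delta(y)]\Big)+\alpha_j[D(w^j,y)]+6N\gamma_j\theta_j\ell r^2 .
\]
Now sum \eqref{eq:step}. The terms $\alpha_j[D(w^j,y)]$ cancel. The parameters satisfy
\[
2\sum_{j\ge1}\gamma_j\le\frac14,\qquad
\sum_{j\ge0}\frac{\alpha_j}{p_j}+\sum_{j\ge1}\frac{\gamma_j}{p_j}\le2n\alpha_0,\qquad
\frac5{\alpha_0}+6\sum_{j\ge1}\gamma_j\theta_j\le\frac\Lambda A=\frac1{3000n}.
\]
Hence
\[
\frac34[\Delta(y)]\le2n\alpha_0\Delta_0+\frac{N\ell r^2}{3000n}+\frac{3Lr^2}{\alpha_0}.
\]
Divide by $\frac34N$, and use $N=6n\alpha_0$ and $\alpha_0\ge3000n$. This yields
\[
\E\Delta(\hat x)\le\frac49\Delta_0+\frac43\cdot\frac{r^2}{3000}\Big(\frac\ell n+\frac L{n^3}\Big).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (Upper Bound)}\label{sec:upper}

Given any $x\in\cC$, compute $\nabla\Phi(x)$ exactly and let $x'$ minimize $\ip{\nabla\Phi(x)}{\cdot}$ over $\cC$. Then
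\begin{equation}\label{eq:start}
\Phi(x')-\Phi(u)\le\Delta(x')\le\ip{\nabla\Phi(x')-\nabla\Phi(x)}{x'-u}\le2Lr^2\le2n^3\lambda r^2 .
\end{equation}

\begin{claim}\label{cl:halve}
With $O(n^2\Lambda^6)$ expected queries, we can find a closed convex subset of $\cX$ of diameter at most $r/2$ that contains $u$ with probability at least $1-e^{-\Lambda}$.
\end{claim}
\begin{proof}
Start at $x'$ and apply Algorithm~\ref{alg:inner} repeatedly, $\lceil\log_2(6000n^3)\rceil$ times. By \eqref{eq:start} and Lemma~\ref{lem:descend}, the result has $\E\Delta\le\lambda r^2/600$. By \eqref{eq:Delta} and Markov's inequality, it is within $r/12$ of $u$ with probability at least $3/4$.

We boost the confidence as in \cite{ny}. Among $8\Lambda$ independent results, more than half are within $r/12$ of $u$, except with probability $e^{-\Lambda}$. Select a result that is within $r/6$ of more than half of the results. It is within $r/4$ of $u$. Intersect $\cX$ with the ball of radius $r/4$ around it.
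\end{proof}

For the outer loop we use Proposition~2 of \cite{slb}, with smooth part zero. It states the following. Let $x_0=\bar x_0=0$. For $t\ge1$, let $x_t\in\cX$ minimize $F+\frac\lambda2\|\cdot-\bar x_{t-1}\|^2$ over $\cX$ up to an additive error $\epsilon'$, and put $\bar x_t=x_t+\frac{t-1}{t+2}(x_t-x_{t-1})$. Then
\[
F(x_T)-\min_\cX F\le\frac{2\lambda}{(T+1)^2}\Bigg(R+2\sum_{t=1}^Tt\sqrt{\frac{2\epsilon'}\lambda}+\sqrt{2\sum_{t=1}^T\frac{t^2\epsilon'}\lambda}\Bigg)^2 .
\]
For $\epsilon'=\lambda R^2/(18T^4)$, the right side is at most $8\lambda R^2/T^2$. We therefore take $T=\lceil\sqrt{8\lambda R^2/\epsilon}\,\rceil$.

To obtain $x_t$, start from $\cC=\cX$ and apply Claim~\ref{cl:halve} until $2Lr^2\le\epsilon'$. This takes $O(\Lambda)$ rounds. Then return the point $x'$ of \eqref{eq:start}. The expected total number of queries is $O(Tn^2\Lambda^7)=O(Q\Lambda^7)$.

The number of batches and of rounds is at most a fixed polynomial in $n$, $T$ and $\Lambda$. For $C$ large enough, the probability that a round fails, or that the real run differs from the idealized one, is thus at most $1/10$. Stopping after ten times the bound on the expected number of queries adds at most $1/10$ to the failure probability. \qed

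\subsection{Proof of Theorem~\ref{thm:main} (Lower Bound)}\label{sec:lower}

The notation of this subsection is independent of the previous ones. Let $k=\lceil C_B\log(nLR^2/\epsilon)\rceil$, where $C_B$ is sufficiently large in terms of $B$. The instance has $K$ stages. The value of $K$ is chosen at the end and satisfies $2\le K\le LR^2/\epsilon$, so that $2^k\ge2kK$.

\subsubsection{A convex chain with secret signs}

Divide the coordinates of $\R^d$ into $Kk$ pools of size $M$, where $M$ is large. Choose one coordinate uniformly and independently from each pool. For $x\in\R^d$, arrange the chosen coordinates into blocks $y_1,\dots,y_K\in\R^k$. Choose independent uniform signs $s_1,\dots,s_K\in\{\pm1\}^k$, and put
\[
\rho_t=\sqrt{1+\|y_t\|^2},\qquad \sigma_t=\frac{\ip{s_t}{y_t}}{\sqrt k},\qquad
\tau_t=\sum_{t'>t}\Big(\|y_{t'}\|-\frac1{3\sqrt k}\Big)_+^2 .
\]
Fix a smooth nondecreasing function $\omega$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\omega'\le2$. Let $h(a)=\int_0^a\omega(b)^k\,db$. Then $h$ is convex, $0\le h'\le1$, $h(a)\ge a-1$, and $h$ vanishes on $(-\infty,0]$. Define
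\[
\psi^\pm_{t,j}=\rho_t\mp2\sqrt k\,y_{t,j}-4t,\qquad G_0=-6K,\qquad
G_t=G_{t-1}+\frac1k\sum_{j=1}^kh\big(\psi_{t,j}^{s_{t,j}}-G_{t-1}\big),
\]
and let $F=G_K$. The map $(a,b)\mapsto a+h(b-a)$ is convex and nondecreasing in both arguments, so each $G_t$ is convex. From $h(a)\ge a-1$ we get
\begin{equation}\label{eq:Glow}
G_t\ge\rho_t-2\sigma_t-4t-1 .
\end{equation}
Each term in $G_t-G_{t-1}$ involves only one entry of $s_t$. Hence
\[
G_t=\bar G_t+\ip{s_t}{\phi_t},\qquad
\phi_{t,j}=\frac{h(\psi^+_{t,j}-G_{t-1})-h(\psi^-_{t,j}-G_{t-1})}{2k},
\]
where $\bar G_t$ and $\phi_t$ depend only on $y_1,\dots,y_t$ and $s_1,\dots,s_{t-1}$.

Call $x$ \emph{$t$-blind} if $\sigma_t<\rho_t/8$ and $\|y_{t'}\|<1/(3\sqrt k)$ for all $t'>t$. This is an open condition. We work on the ball of radius $R_0=7K^{3/2}$.

\begin{claim}\label{cl:gap}
At every $K$-blind point, $F$ exceeds its minimum over the ball by more than $K$.
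\end{claim}
\begin{proof}
By \eqref{eq:Glow}, $F>-5K$ at such a point. The ball contains a point with $y_t=7Ks_t/\sqrt k$ for all $t$. There every $\psi_{t,j}^{s_{t,j}}$ is at most $1-7K\le G_0$, so $F=-6K$.
\end{proof}

Define the closed set $Z_t=\{x:\sigma_t\le\rho_t/4,\ 36k\tau_t\le\rho_t^2\}$. It contains all $t$-blind points.

\begin{claim}\label{cl:gate}
In a neighborhood of any point of $Z_t$, we have $G_{t'}=G_t$ and $\phi_{t'}=0$ for all $t'>t$.
\end{claim}
\begin{proof}
On $Z_t$, inequality \eqref{eq:Glow} gives $G_t\ge\rho_t/2-4t-1$. For $t'>t$,
\[
\psi^\pm_{t',j}\le1+3\sqrt k\|y_{t'}\|-4t-4\le3\sqrt{k\tau_t}-4t-2\le\rho_t/2-4t-2 .
\]
So $\psi^\pm_{t',j}<G_t$ in a neighborhood, and the claim follows by induction on $t'$.
\end{proof}

\subsubsection{Splitting the chain into summands}

Assume for now that
\begin{equation}\label{eq:nlarge}
n>32Bk(2k)^B .
\end{equation}
Every index $i$ receives a \emph{label} $\xi_{t,i}\in\R^k$ at every stage $t$. Let $\Sigma=\{\pm e_1,\dots,\pm e_k\}$. The indices $j\le k$ carry the secrets, with $\xi_{t,j}=s_{t,j}e_j$. The remaining indices are \emph{decoys}, and their labels are fixed in advance.

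\begin{claim}\label{cl:decoy}
The decoy labels can be chosen in $\Sigma\cup\{0\}$ with the following two properties. They sum to zero at each stage. For any at most $B$ distinct stages and any prescribed labels in $\Sigma$ at those stages, at least $n/(8(2k)^B)$ decoys have these labels.
\end{claim}
\begin{proof}
Pair the decoys, which gives at least $n/4$ pairs. A leftover decoy has label $0$ throughout. Give one member of each pair independent uniform labels in $\Sigma$, and give the other member their negatives. Among the first members, a prescribed pattern has expected count at least $n/(4(2k)^B)$. By the Chernoff bound and \eqref{eq:nlarge}, the count falls below half its mean with probability less than $e^{-Bk}$. There are at most $(2kK)^B\le e^{Bk}$ choices of stages and labels.
\end{proof}

Define cutoffs and summands by
\[
\chi_t=\omega\Big(2-\frac{8\sigma_t}{\rho_t}\Big)\,\omega\Big(2-\frac{72k\tau_t}{\rho_t^2}\Big),\qquad
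f_i=F+\sum_{t=1}^K\chi_t\,\ip{n\xi_{t,i}-s_t}{\phi_t}.
\]
Since $\sum_i\xi_{t,i}=s_t$, the average of the $f_i$ is $F$. The cutoff $\chi_t$ vanishes outside $Z_t$ and equals $1$ at $t$-blind points. By Claim~\ref{cl:gate}, near any point $x$ at most one term of the sum is not identically zero, namely the one for the least $t$ with $x\in Z_t$.

\begin{claim}\label{cl:smooth}
The gradient of $F$ is $300k^2$-Lipschitz. The gradient of each $f_i$ is $C'nk$-Lipschitz, for an absolute constant $C'\ge1$.
\end{claim}
The proof is in Appendix~\ref{app:smooth}.

We will replace $f_i$ by a version that contains no information about later stages. Let $\chi_{t'}^{(t)}$ be $\chi_{t'}$ evaluated after setting the blocks $y_{t+1},\dots,y_K$ to zero, and define
\[
f_i^{(t)}=\bar G_t+n\ip{\xi_{t,i}}{\phi_t}+\sum_{t'<t}\chi^{(t)}_{t'}\ip{n\xi_{t',i}-s_{t'}}{\phi_{t'}} .
\]
Let $\mathcal I_t$ consist of the coordinates chosen for the first $t$ blocks and the signs $s_1,\dots,s_{t-1}$.

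\begin{claim}\label{cl:local}
Near every $t$-blind point, $f_i=f_i^{(t)}$. Moreover, for every $x$ there is a stage $t'\le t$, determined by $x$ and $\mathcal I_t$, such that the value and gradient of $f_i^{(t)}$ at $x$ are determined by $x$, $\mathcal I_t$ and the single label $\xi_{t',i}$.
\end{claim}
\begin{proof}
Near a $t$-blind point we have $F=G_t$ and $\chi_t=1$, and all later $\phi_{t'}$ vanish. The blocks after $t$ contribute nothing to any $\tau_{t'}$. This proves the first statement.

For the second, we may assume that the blocks after $t$ vanish at $x$, since $f_i^{(t)}$ ignores them. If $x$ lies in no $Z_{t'}$ with $t'<t$, the last sum vanishes near $x$ and only $\xi_{t,i}$ matters. Otherwise, take the least such $t'$ and apply Claim~\ref{cl:gate}.
\end{proof}

\subsubsection{Each stage takes nearly $n^2$ queries}

Let $T=\lfloor n^2/(8(2k)^{B+1})\rfloor$. By \eqref{eq:nlarge}, $T\ge1$.

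\begin{claim}\label{cl:info}
The output of an algorithm that makes at most $(K-1)T$ queries is $K$-blind with probability at least $9/10$.
\end{claim}
\begin{proof}
Fix the internal randomness of the algorithm, and divide its queries into $K-1$ periods of length $T$. Consider the \emph{truncated run}, in which queries in period $t$ are answered using $f_i^{(t)}$. Suppose that, for every $t$, all points queried in period $t$ of this run are $t$-blind. Then it coincides with the real run, by Claim~\ref{cl:local}. So it suffices to bound the probability that this fails, or that the output of the truncated run is not $K$-blind.

\emph{Later blocks.} A point queried in period $t$ is independent of the coordinates chosen for later blocks. Hence $\E\sum_{t'>t}\|y_{t'}\|^2\le R_0^2/M$. The second condition for blindness fails at this point with probability at most $9kR_0^2/M$.

\emph{The current signs.} Condition on $\mathcal I_t$ and on the indices drawn before period $t$. Then $s_t$ is still uniform. By Claim~\ref{cl:local}, each query in period $t$ selects at most $B$ stages. Its answer is a function of the \emph{pattern} of labels that the sampled index has at these stages. The sequence of patterns thus determines the whole period.

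We compare this experiment with a reference experiment in which $\xi_{t,j}=e_j$ for all $j\le k$. There the queries are independent of $s_t$. By Hoeffding's inequality, the reference probability that some queried point has $\sigma_t\ge\rho_t/8$ is at most $TBe^{-k/128}$.

For a fixed $s_t$ and a fixed query, the two distributions of the pattern differ on at most $2k$ patterns, by $1/n$ on each. By Claim~\ref{cl:decoy}, each of these patterns has reference probability at least $1/(8(2k)^B)$. The $\chi^2$-divergence for one query is therefore at most
\[
\frac{2k}{n^2}\cdot8(2k)^B\le\frac1T .
\]
So the likelihood ratio for the whole period has second moment at most $(1+1/T)^T\le e$ under the reference. By Cauchy--Schwarz, the true probability that some point of the period has $\sigma_t\ge\rho_t/8$ is at most $\sqrt{eTB}\,e^{-k/256}$.

\emph{The output.} The output of the truncated run is independent of $s_K$. It fails to be $K$-blind with probability at most $e^{-k/128}$.

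The total failure probability is at most $K\sqrt{eTB}\,e^{-k/256}+9kKTBR_0^2/M$. Since $K\le LR^2/\epsilon$ and $T\le n^2$, this is at most $1/10$ when $C_B$ and $M$ are large.
\end{proof}

\subsubsection{The three terms}

Replace every function $f$ by $x\mapsto(\epsilon/K)f(R_0x/R)$. The domain becomes $\cX$, and the gap in Claim~\ref{cl:gap} becomes $\epsilon$. A Lipschitz constant $\beta$ for the gradient becomes $49\beta K^2\epsilon/R^2$. The first two terms of $Q$ are known lower bounds \cite{arjevani,ws}, and we rederive them for our success criterion.

\emph{The term $n^2$.} Take $d=1$ and $f_i(x)=\pm2n\epsilon x/R$, where one sign outnumbers the other by $1$ or $2$. An $\epsilon$-optimal point identifies the majority sign. Each query is one toss of a coin with bias $O(1/n)$, so $\Omega(n^2)$ queries are needed.

\emph{The term $\sqrt{nLR^2/\epsilon}$.} Let $K=\lfloor\sqrt{LR^2/(49\cdot300\,nk^2\epsilon)}\rfloor$. If $K<2$, the term is $O(kn)$ and the first bound covers it. Otherwise, use the summands $f_1=nF$ and $f_2=\dots=f_n=0$, which do not require \eqref{eq:nlarge}. After rescaling they are convex and $L$-smooth.

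With at most $nK/10$ queries, index $1$ is drawn fewer than $K$ times with probability at least $9/10$. Consider the run in which its $t$-th draw is answered using $nG_t$. The points of that query are independent of $s_t$ and of the later blocks. Each of them is thus $t$-blind except with probability $e^{-k/128}+9kR_0^2/M$, and then the answer is correct by Claim~\ref{cl:gate}. Likewise, the output is $K$-blind except with probability $e^{-k/128}$. The algorithm succeeds with probability at most $1/5$. Hence $\Omega(\sqrt{nLR^2/\epsilon}/k)$ queries are needed.

\emph{The term $n^{3/2}\sqrt{\ell R^2/\epsilon}$.} Let $K=\lfloor\sqrt{\ell R^2/(49C'nk\epsilon)}\rfloor$. If $K<2$, this term is $O(\sqrt k\,n^2)$. If \eqref{eq:nlarge} fails, it is at most $n=O_B(k^{B+1})$ times the second term. In both cases the bounds above suffice.

Otherwise, the rescaled summands $f_i$ have $\ell$-Lipschitz gradients by Claim~\ref{cl:smooth}, so they satisfy \eqref{eq:class}. By Claims~\ref{cl:gap} and~\ref{cl:info}, an algorithm that solves the problem needs more than
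\[
(K-1)T=\Omega_B\Big(\frac{n^{3/2}}{k^{B+3/2}}\sqrt{\frac{\ell R^2}\epsilon}\Big)
\]
queries on some instance. The three bounds together give $\Omega_B(Q/k^{B+2})$. \qed

\section{Conclusion}

For every fixed $B\ge2$, we have determined the cost of minimizing a convex average of smooth functions with hidden indices, up to logarithmic factors. The hidden index adds a one-time expense when the summands are convex or nearly so. Once their negative curvature exceeds $L/n^2$, it slows the rate of convergence itself.

Several questions remain. The lower bound holds for $B=1$, but our algorithm needs two points, so that case is not settled. We also do not know how the complexity interpolates between constant $B$ and $B=n$. Finally, our bounds count queries. Each step of Algorithm~\ref{alg:inner} solves an explicit convex program with $O(n\log n)$ terms, and we have not tried to optimize this computation or the logarithmic factors.

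\begin{thebibliography}{99}\small
\bibitem{katyusha} Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. \emph{STOC}, 2017.
\bibitem{katyushax} Z. Allen-Zhu. Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization. \emph{ICML}, 2018.
\bibitem{ay} Z. Allen-Zhu and Y. Yuan. Improved SVRG for non-strongly-convex or sum-of-non-convex objectives. \emph{ICML}, 2016.
\bibitem{arjevani} Y. Arjevani. Limitations on variance-reduction and acceleration schemes for finite sum optimization. arXiv:1706.01686, 2017.
\bibitem{acdfsw} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 2023.
\bibitem{adjl} Y. Arjevani, A. Daniely, S. Jegelka and H. Lin. On the complexity of minimizing convex finite sums without using the indices of the individual functions. arXiv:2002.03273, 2020.
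\bibitem{garber} D. Garber, E. Hazan, C. Jin, S. Kakade, C. Musco, P. Netrapalli and A. Sidford. Faster eigenvector computation via shift-and-invert preconditioning. \emph{ICML}, 2016.
\bibitem{gn} C. Guzm\'an and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{Journal of Complexity}, 2015.
\bibitem{svrg} R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. \emph{NeurIPS}, 2013.
\bibitem{loopless} D. Kovalev, S. Horv\'ath and P. Richt\'arik. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. \emph{ALT}, 2020.
\bibitem{kmmp} A. Krishnamurthy, A. Mazumdar, A. McGregor and S. Pal. Sample complexity of learning mixtures of sparse linear regressions. arXiv:1910.14106, 2019.
\bibitem{catalyst} H. Lin, J. Mairal and Z. Harchaoui. A universal catalyst for first-order optimization. \emph{NeurIPS}, 2015.
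\bibitem{mp} A. Mazumdar and S. Pal. Recovery of sparse signals from a mixture of linear samples. arXiv:2006.16406, 2020.
\bibitem{ny} A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{rs} A. Rakhlin and K. Sridharan. Online learning with predictable sequences. \emph{COLT}, 2013.
\bibitem{slb} M. Schmidt, N. Le Roux and F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. \emph{NeurIPS}, 2011.
\bibitem{sdca} S. Shalev-Shwartz. SDCA without duality, regularization, and individual convexity. \emph{ICML}, 2016.
\bibitem{ws} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.
\bibitem{zhougu} D. Zhou and Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. \emph{ICML}, 2019.
\bibitem{snvrg} D. Zhou, P. Xu and Q. Gu. Stochastic nested variance reduction for nonconvex optimization. \emph{NeurIPS}, 2018.
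\bibitem{ztsc} K. Zhou, L. Tian, A. M.-C. So and J. Cheng. Practical schemes for finding near-stationary points of convex finite-sums. \emph{AISTATS}, 2022.
\end{thebibliography}

\appendix

\section{Proof of Claim~\ref{cl:smooth}}\label{app:smooth}

We have $\|\nabla\psi^\pm_{t,j}\|\le3\sqrt k$ and $\|\nabla^2\psi^\pm_{t,j}\|\le1$. The gradient of $G_t$ is a convex combination of $\nabla G_{t-1}$ and such gradients, so $\|\nabla G_t\|\le3\sqrt k$. Separating the cases $\omega\ge1/2$ and $\omega<1/2$ gives
\[
h''\le2k\,\omega^{k-1}\le4k(h'+2^{-k}).
\]
Fix $x$, and let $\nu\in[0,1]$ be the average over $j$ of $h'(\psi^{s_{t,j}}_{t,j}-G_{t-1})$ at $x$. By the chain rule,
\[
\|\nabla^2G_t\|\le(1-\nu)\|\nabla^2G_{t-1}\|+\nu+4k(\nu+2^{-k})\cdot36k .
\]
Induction on $t$ gives $\|\nabla^2G_t\|\le145k^2+144k^2t2^{-k}\le300k^2$. This proves the first statement.

The same bounds, together with $0\le h'\le1$ and $h''\le2k$, show that
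\[
|\phi_{t,j}|\le2\rho_t,\qquad \|\nabla\phi_{t,j}\|\le\frac6{\sqrt k},\qquad \|\nabla^2\phi_{t,j}\|=O(k).
\]
The function $\tau_t$ is the squared distance to a convex set. It is continuously differentiable with $\|\nabla\tau_t\|=2\sqrt{\tau_t}$, and its gradient is $2$-Lipschitz. Also $\|\nabla\rho_t\|\le1$, $\|\nabla^2\rho_t\|\le1/\rho_t$, $|\sigma_t|\le\rho_t$ and $\|\nabla\sigma_t\|=1$. Since $\chi_t$ is supported in $Z_t$, where $36k\tau_t\le\rho_t^2$, it follows that
\[
\|\nabla\chi_t\|=O(\sqrt k/\rho_t)\qquad\text{and, almost everywhere,}\qquad\|\nabla^2\chi_t\|=O(k/\rho_t^2).
\]
By the product rule and $\rho_t\ge1$, we get $\|\nabla^2(\chi_t\phi_{t,j})\|=O(k)$ almost everywhere.

Near any point, at most one stage contributes to $f_i-F$, and $\|n\xi_{t,i}-s_t\|_1\le n+k$. So $\nabla f_i$ is locally Lipschitz, and almost everywhere
\[
\|\nabla^2f_i\|\le300k^2+(n+k)\,O(k)=O(nk).
\]
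This proves the second statement. \qed

\section{Discussion on Many Points per Query}\label{app:many}

We prove the statement in Remark~\ref{rem:many}. Responses are identified by comparing them at reference points where the summands differ. For mixtures of linear functions, alignment against a reference query appears in \cite{kmmp,mp}. We use Lemma~\ref{lem:batch} with $\Lambda$ a large multiple of $\log(nT)$, so that its conclusion holds for all batches with high probability.

Keep a list of reference points, initially empty. Put two indices in the same \emph{class} if their gradients agree at all reference points. We maintain the exact size of every class.

Given a new point $x$, query it together with all reference points. The responses divide each class into subclasses. Take $\gamma$-batches for $\gamma=1,\frac12,\frac14,\dots$, and stop when each class has at most one subclass of estimated size greater than $2/\gamma$. The other subclasses have true size less than $4/\gamma$, so their estimates are exact. The remaining size follows by subtraction. This gives $\nabla F(x)$. If some class has split, add $x$ to the list. That happens at most $n-1$ times, so every query has at most $n$ points.

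To bound the cost, set aside one largest subclass in each class. Let $a$ be the largest size among the other subclasses, with $a=0$ if there are none. The procedure has stopped once $1/\gamma\ge a$, so it uses $O(n(1+a)\Lambda)$ queries. For each index in a subclass that was not set aside, the size of its class has at least halved. This happens to an index at most $\log_2n$ times, so the values of $a$ sum to at most $n\log_2n$. The total cost is $O\big((nT+n^2\log n)\Lambda\big)$.

\end{document}
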